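# Cooperative Access over a Weak Relay Link: Delay Limits to Within an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a cognitive radio system with one primary user (PU), one relaying secondary user (SU), Bernoulli arrivals, independent outages and perfect sensing. We treat the case in which the SU's link to the destination is the weaker one, with success probability $r<1$ times that of the PU's link. Relaying then improves neither the stable throughput region nor the PU's average delay, but it can shorten the SU's delay. For every feasible budget on the PU's delay, we determine the smallest average SU backlog over all causal admission and scheduling policies. The error is at most an explicit constant that depends on neither the SU's arrival rate nor the budget. The bound is attained, within this constant, by threshold policies and their mixtures. As the SU's load approaches the stability boundary, the infimum of its delay tends to the fraction $1+r\ln r/(1-r)$ of its delay without cooperation. In the same limit, state-independent admission cannot go below the larger fraction $1-r$, and randomized admission combined with randomized service gains nothing. The limiting tradeoff curve approaches its floor according to a square-root law with an exact constant.

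## I. Introduction

A cognitive radio transmits in the slots that a licensed user leaves empty. It can create more such slots by taking over primary packets that missed their destination. The throughput and delay gains of this form of cooperation are analyzed in [1]–[3]. The scheme of [3] gives relayed packets strict priority over the SU's own packets.

Ashour, El-Sherif, ElBatt and Mohamed [4] replace this priority by a coin toss. They obtain closed-form delays and show that the PU's delay can be exchanged for the SU's. In [5], they add a fixed probability of admitting a packet to the relay queue. Elmahdy et al. [6] optimize both probabilities to minimize the SU's delay under a constraint on the PU's delay. A fixed admission probability is optimized under a power budget in [7]. Probabilities that depend on the length of a finite relay queue are used in [8] to study throughput.

The closest works to ours are [4]–[6]. They optimize within a parametric family, and so do not say how far the exchange of delays can be taken. They also concentrate on a relay link that is better than the direct link. This ordering is assumed throughout [5], and [6] sets the opposite case aside on the ground that relaying makes no sense there.

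We answer the question in that opposite case. With a weak relay link, admission acts as a loan. It clears the PU from the channel now, and commits the SU to a longer transmission later. The SU can repay in slots that would otherwise be idle, so the problem is to decide when to borrow. Our contributions, all for a weak relay link, are as follows.

1. We prove a lower bound on weighted sums of the two delays, valid for every causal policy. A threshold policy that observes only the SU's two queues meets it within an additive constant (Theorem 4).
2. We solve the constrained problem of [6] over all causal policies, within the same constant (Theorem 5). The constant is small relative to the backlog only near the stability boundary.
3. We find the floor of the SU's delay and the rate at which the tradeoff curve approaches it (Proposition 6).
4. We show that, near the stability boundary, neither the policies of [4]–[6] nor any policy with state-independent admission can approach this floor (Proposition 7).

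Our methods have precedents elsewhere. The test function is built by smooth fit, as in singular control [9], [10]. Two-dimensional free boundaries also arise in crisscross networks [11], [12]. Quadratic drift identities are used in [13], and [14] applies diffusion value functions directly to a queue to bound optimality gaps. Square-root delay laws go back to [15], and the Airy function is familiar from slow passage through a fold [16]. No theorem from these works is needed below.

Section II describes the system. Section III gives its stable throughput region and two exact delay inequalities. Section IV proves the main results, Section V evaluates them, and Section VI concludes.

## II. System Model

We use the network of [4], with the option of refusing a packet introduced in [5]. A PU and an SU send packets to a common destination in slotted time. Arrivals are independent Bernoulli processes with rates $\lambda_p,\lambda_s>0$. The PU–destination, PU–SU and SU–destination links succeed with probabilities $f_{pd}$, $f_{ps}$ and $f_{sd}$, independently of each other and across slots. Sensing and acknowledgements are perfect.

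Throughout, we assume $f_{ps}>0$ and $0<f_{sd}<f_{pd}<1$. We write

$$r=\frac{f_{sd}}{f_{pd}},\qquad h=f_{ps}(1-f_{pd}),\qquad \mu_p=f_{pd}+h,\qquad \eta=f_{sd}-\lambda_s-r\lambda_p .$$

### A. Queueing Model

The PU holds a queue $Q_p$. The SU holds a queue $Q_s$ of its own packets and a relay queue $Q_{sp}$. All three are unbounded and initially empty. Arrivals join at the end of a slot. Let

$$N_k=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf E\,Q_k^t,\qquad k\in\{p,sp,s\}.$$

We call a policy *stable* if all three averages are finite. As in [4], the average delays are given by Little's law:

$$D_p=\frac{N_p+N_{sp}}{\lambda_p},\qquad D_s=\frac{N_s}{\lambda_s}.$$

### B. Cooperation Strategies

1. If $Q_p>0$, the PU transmits and the SU is silent. The packet is delivered with probability $f_{pd}$.
2. With probability $h$, only the SU decodes that packet. The SU then either admits it to $Q_{sp}$ or leaves it in $Q_p$.
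3. If $Q_p=0$, the SU transmits from one of its nonempty queues or stays silent. A failed packet remains in its queue.

A *policy* makes these choices using the entire past, all current queue lengths and private randomness. It does not see the current slot's arrivals or link outcomes in advance. The admission decision matters only in the event of item 2, so we regard it as made at the start of the slot. The *non-cooperative policy* never admits, and serves $Q_s$ whenever it can.

Given the state and the decision, define three numbers:

- $\alpha=h$ if $Q_p>0$ and the SU is willing to admit;
- $\beta=f_{sd}$ if the SU transmits a relayed packet;
- $\iota=f_{sd}$ if nobody transmits.

Each is zero otherwise. Put $X=Q_s+rQ_p$ and $Y=Q_{sp}$. Let $\Delta$ denote a one-slot increment, and let $\mathbf E_t$ denote expectation given the state and the decision. Then $|\Delta X|\le2$, and

$$\begin{aligned}
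\mathbf E_t\Delta X&=-\eta-r\alpha+\beta+\iota,\qquad \mathbf E_t\Delta Y=\alpha-\beta,\\
\mathbf E_t\Delta Q_p&=\lambda_p-f_{pd}\mathbf 1[Q_p>0]-\alpha .
\end{aligned}\tag{1}$$

## III. Stable Throughput Region

We first record a standard device for treating history-dependent policies as if they were stationary.

**Proposition 1.** *For every stable policy, there is a probability law on state–decision pairs, with expectation $\bar{\mathbf E}$, such that $\bar{\mathbf E}Q_k\le N_k$ and*

$$\bar{\mathbf E}\,\Delta F=0\tag{2}$$

*for every function $F$ of the state whose increments grow at most linearly in the queue lengths. If decisions depend only on the current state, and the empty state is reachable from every state, then $\bar{\mathbf E}Q_k=N_k$.*

*Proof.* Consider the law of the state and decision at a time chosen uniformly below $T$. By stability these laws are tight, so a subsequence converges to a probability law. Fatou's lemma gives $\bar{\mathbf E}Q_k\le N_k$.

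For bounded $F$, telescoping gives (2). For general $F$, truncate $F$ to $[-j,j]$. This does not increase $|\Delta F|$, so dominated convergence applies as $j\to\infty$. Under the last hypothesis, the queues form a positive recurrent Markov chain, and the averages converge to their stationary values. ∎

Bars will denote averages under this law. Define

$$v(c)=\lambda_s(1-\lambda_s-c\lambda_p)+c^2\lambda_p(1-\lambda_p),$$

$$v=v(r),\qquad \ell=\frac v\eta,\qquad N_0=\frac{\lambda_p(1-\lambda_p)}{f_{pd}-\lambda_p}.$$

**Theorem 2.** *A stable policy exists if and only if $\eta>0$. In that case, every stable policy satisfies*

$$N_p+N_{sp}\ge N_0,\qquad N_s+r(N_p+N_{sp})\ge\ell .\tag{3}$$

*The non-cooperative policy attains equality in both.*

*Proof.* For a stable policy, (1) and (2) give

$$\bar\alpha=\bar\beta,\qquad (1-r)\bar\alpha+\bar\iota=\eta .\tag{4}$$

Thus $\eta\ge0$, which implies $\lambda_p+\lambda_s<1$. Hence $v(c)>0$ for $0\le c\le1$, and $v\ge r^2\lambda_p(1-\lambda_p)$.

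Let $W$ be either $Q_s+c(Q_p+Q_{sp})$ or $Q_s+cQ_p$. Then

$$\Delta W=A_s+cA_p-I_s-cI_p,$$

where $A_s,A_p$ indicate arrivals and $I_s,I_p$ indicate departures. We have $I_sI_p=0$, and (2) gives $\bar{\mathbf E}I_s=\lambda_s$ and $\bar{\mathbf E}I_p=\lambda_p$. Arrivals are independent of departures, so expanding the square gives $\bar{\mathbf E}(\Delta W)^2=2v(c)$. Applying (2) to $W^2$ yields

$$-\bar{\mathbf E}[W\,\Delta W]=v(c).\tag{5}$$

For $W=X+rY$, this reads

$$\eta\,\bar{\mathbf E}W=v+\bar{\mathbf E}\big[W((1-r)\beta+\iota)\big].$$

This proves that $\eta>0$ and gives the second inequality in (3).

The total $Q_p+Q_{sp}$ loses a packet with conditional probability at most $f_{pd}$. The same computation for this total gives $(f_{pd}-\lambda_p)\bar{\mathbf E}[Q_p+Q_{sp}]\ge\lambda_p(1-\lambda_p)$, which is the first inequality.

Conversely, let $\eta>0$. The non-cooperative policy has $\mathbf E_t\Delta(X^2)\le-2\eta X+4$, so it is stable. Under it, $\beta=0$, and $\iota>0$ only in the empty state. Both inequalities are then equalities. ∎

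Thus the PU never gains from a weak relay. Each unit of backlog that the SU saves costs the PU at least $1/r$ units.

From now on, $\eta>0$. Under any policy, $Q_p$ is bounded pathwise by the non-cooperative primary queue with the same arrivals and direct-link outcomes. That queue starts empty and has stationary mean $N_0$. Therefore

$$\mathbf E\,Q_p^t\le N_0\ \text{ for all }t,\qquad \bar{\mathbf E}Q_p\le N_0 .\tag{6}$$

## IV. Average Delay Characterization

Fix a weight $w\in(0,r)$ on the PU's backlog. Both the lower bound and the policy come from the scalar equation

$$z\nu'(z)=(r-w)\left[z-\frac{r(1-z)}{1-r}\Big(1-\frac{w}{\nu(z)}\Big)\right],\qquad \nu(0+)=w.\tag{7}$$

**Proposition 3.** *Equation (7) has a unique positive solution on $(0,1]$. It satisfies $w\le\nu(z)\le w+(r-w)z$.*

*Proof.* The right side of (7) decreases in $\nu$. So the distance between two positive solutions is nonincreasing in $z$, which gives uniqueness.

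Let $\nu_\delta$ solve the equation on $[\delta,1]$ with $\nu_\delta(\delta)=w$. The right side is positive at $\nu=w$, so $\nu_\delta\ge w$. Consequently $\nu_\delta'\le r-w$. For $\delta'<\delta$, it follows that $|\nu_{\delta'}-\nu_\delta|\le(r-w)\delta$ on $[\delta,1]$. The limit as $\delta\downarrow0$ is the required solution. ∎

Define

$$g(w)=\frac{\nu(1)}r\le1,\qquad K=\frac{r-w}{1-r},\qquad \Gamma(s)=K\int_0^s\frac{1-e^{-t}}{\nu(e^{-t})}\,dt .$$

Also set $g(r)=1$. The function $\Gamma$ increases strictly from $0$ to $\infty$. Let $\varphi$ be its inverse.

The *threshold policy* $\pi_w$ has two rules:

- Admit a packet if and only if $Q_s>\ell\,\varphi(Q_{sp}/\ell)$.
- When the PU is idle, serve $Q_s$ if it is nonempty, and otherwise serve $Q_{sp}$ if it is nonempty.

The admission threshold thus rises with the outstanding debt. The policy uses the arrival rates and link probabilities, but does not observe the length of $Q_p$.

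**Theorem 4.** *Let $f_{sd}<f_{pd}$, $\eta>0$ and $0<w<r$. Every stable policy satisfies*

$$\lambda_sD_s+w\lambda_pD_p\ \ge\ g(w)\,\ell-C.\tag{8}$$

*The policy $\pi_w$ is stable and satisfies*

$$\lambda_sD_s+w\lambda_pD_p\ \le\ g(w)\,\ell+C.\tag{9}$$

*The constant depends on neither $\lambda_s$ nor $w$, and is given by*

$$C=C_1+N_0+\frac{2+N_0}{\gamma},\qquad C_1=\frac{2(1+N_0)}{r^2\lambda_p(1-\lambda_p)}+\frac7{1-r},\qquad \gamma=\frac{rh\lambda_p}{\mu_p}.$$

*Proof.* We construct a test function, compute its drift under an arbitrary decision, and then derive the two bounds. Write $g=g(w)$.

**Step 1: The test function.** For $y\ge0$, put

$$z=e^{-\varphi(y)},\qquad n(y)=\nu(z)-w,\qquad m(y)=\frac{(r-w)z-n(y)}r .$$

Then $m(0)=1-g$. By Proposition 3, whenever $0\le x\le\varphi(y)$,

$$0\le ne^x\le r-w,\qquad 0\le me^x\le(m+n)e^x\le1-\frac wr .\tag{10}$$

Equation (7) gives $dm/dz=K(1-z)n/(z\nu)$. For $y>0$, we have $\varphi'=\nu/(K(1-z))$ and $dz/dy=-z\varphi'$. Hence $m'(y)=-n(y)$.

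Let $\zeta(s)=e^{-s}-1+s\ge0$. Then

$$K\zeta(\varphi(y))=wy+1-g-m(y),\tag{11}$$

because both sides vanish at $y=0$ and have derivative $\nu=w+n$.

On the set $\mathcal C=\{(x,y):0\le x\le\varphi(y)\}$, define

$$V(x,y)=K\int_0^y\zeta(\varphi(t))\,dt+\frac{x^2}2+(wy+1-g)x-m(y)(e^x-1).$$

On $\mathcal C$ we obtain

$$V_x=x+wy+1-g-me^x,\qquad V_{xx}=1-me^x,\qquad V_{xy}=w+ne^x .\tag{12}$$

By (11), $V_x(0,y)=V_y(0,y)=K\zeta(\varphi(y))$. Moreover,

$$V_y-rV_x=(r-w)\,\zeta(\varphi(y)-x).\tag{13}$$

Indeed, the two sides agree at $x=0$. Since $n+rm=(r-w)z$, both have $x$-derivative $-(r-w)(1-e^{x-\varphi(y)})$. In particular, on the curve $x=\varphi(y)$,

$$V_y=rV_x,\qquad V_{xy}=rV_{xx}.\tag{14}$$

For $x>\varphi(y)$, let $\tau=\tau(x,y)>0$ be the unique solution of $x-r\tau=\varphi(y+\tau)$. Put $(x^*,y^*)=(x-r\tau,\,y+\tau)$, and define $V(x,y)=V(x^*,y^*)$. On $\mathcal C$, set $\tau=0$.

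By the chain rule and (14), each of $V_x$, $V_y$, $V_{xx}$ and $V_{xy}$ has the same value at $(x,y)$ as at $(x^*,y^*)$. We claim that the following hold on the whole quadrant.

- **(V1)** $V_{xx}-V_x=g-x-wy+(r-w)\tau$.
- **(V2)** $V_y-rV_x\ge0$, with equality if $x\ge\varphi(y)$.
- **(V3)** $V_x-V_y\ge0$, with equality if $x=0$.
- **(V4)** $V_x\ge0$, with equality at the origin. Also $V\ge0$.
- **(V5)** $0\le V_{xx}\le1$, and $V_x$, $V_y$, $V_{xx}$ are 1-Lipschitz in each variable.

Property (V1) follows from (12) on $\mathcal C$. Outside $\mathcal C$, use $x+wy-x^*-wy^*=(r-w)\tau$. Property (V2) follows from (13).

By (10) and (12), $0\le V_{xx}\le1$ and $0\le V_{xy}\le r$ everywhere. Together with $V_x(0,y)=K\zeta(\varphi(y))$ and (V2), this gives (V4).

For (V3), the difference $V_x-V_y$ vanishes at $x=0$. Its $x$-derivative is $1-w-(m+n)e^x\ge0$ on $\mathcal C$, and $(1-r)V_{xx}\ge0$ outside.

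For (V5), it remains to bound $V_{yy}$ and the derivatives of $V_{xx}$. On $\mathcal C$ with $y>0$, (13) gives

$$V_{yy}=rV_{xy}+(1-r)\,\nu\,\frac{1-e^{x-\varphi(y)}}{1-e^{-\varphi(y)}}\in[0,r].$$

Outside $\mathcal C$, we have $V_{yy}=r^2V_{xx}$.

On $\mathcal C$, the partial derivatives of $V_{xx}$ are $-me^x$ and $ne^x$. They are bounded in magnitude by $1$ and $r$. Outside $\mathcal C$, both $x^*$ and $y^*$ are nondecreasing functions of $x+ry=x^*+ry^*$. So a change in $V_{xx}$ is at most the change in $x+ry$.

Finally, $V_x$, $V_y$ and $V_{xx}$ are continuous, and each horizontal or vertical line meets the curve at most once. This proves (V5).

**Step 2: The drift.** The second moment of $\Delta X$ depends on whether the PU is active. We first remove this dependence.

Write $\Delta X=A-I$, where $A=A_s+rA_p$ has mean $\lambda=f_{sd}-\eta\in(0,1)$. The departure term $I$ is independent of $A$ and satisfies

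$$\mathbf E_tI=f_{sd}+r\alpha-\beta-\iota,\qquad \mathbf E_tI^2=f_{sd}-(1-r)f_{sd}\mathbf 1[Q_p>0]+r^2\alpha-\beta-\iota .$$

Use these formulas, (1), and $\mathbf EA^2-2\lambda^2+\lambda_s+r^2\lambda_p=2v$. For every state and decision, they give

$$\mathbf E_t(\Delta X)^2-r(1-r)\,\mathbf E_t\Delta Q_p=2v-(1-2\lambda)\,\mathbf E_t\Delta X .\tag{15}$$

Now define

$$U(X,Y)=\ell^2V(X/\ell,Y/\ell),\qquad F=U-\tfrac12r(1-r)\,Q_p\,U_{XX}.$$

By (V5), $U_X$ and $U_Y$ are 1-Lipschitz in each variable. Also, $U_{XX}$ lies in $[0,1]$ and is $(1/\ell)$-Lipschitz in each variable. Expanding first in $X$ and then in $Y$ gives

$$\Big|\Delta U-U_X\Delta X-U_Y\Delta Y-\tfrac12U_{XX}(\Delta X)^2\Big|\le\frac4{3\ell}+\frac52|\Delta Y|.$$

Similarly,

$$\big|\Delta(Q_pU_{XX})-U_{XX}\Delta Q_p\big|\le\frac{3(1+Q_p)}\ell .$$

We have $\mathbf E_t|\Delta Y|=\alpha+\beta$ and $r(1-r)\le1/4$. By (V1), with $\tau$ evaluated at $(X/\ell,Y/\ell)$,

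$$vU_{XX}-\eta U_X=\eta\big[g\ell-X-wY+(r-w)\ell\tau\big].$$

Combining these facts with (1) and (15), we obtain

$$\mathbf E_t\Delta F=\eta\big[g\ell-X-wY+(r-w)\ell\tau\big]+\Xi+e,\tag{16}$$

where

$$\Xi=\alpha(U_Y-rU_X)+\beta(U_X-U_Y)+\iota U_X,$$

$$|e|\le\frac{2(1+Q_p)}\ell+\frac\eta2+3(\alpha+\beta+\iota).$$

By (V2)–(V4), $\Xi\ge0$ for every decision.

For a stable policy, (4) gives $\bar\alpha+\bar\beta+\bar\iota\le2\eta/(1-r)$. With (6) and $\eta\ell=v\ge r^2\lambda_p(1-\lambda_p)$, this yields

$$\bar{\mathbf E}|e|\le C_1\eta .\tag{17}$$

**Step 3: The lower bound.** The increments of $F$ grow at most linearly, so (2) applies. Averaging (16) and dropping the nonnegative terms gives $\bar{\mathbf E}[X+wY]\ge g\ell-C_1$. Since

$$X+wY=Q_s+w(Q_p+Q_{sp})+(r-w)Q_p,\tag{18}$$

inequality (8) follows from (6) and Proposition 1.

**Step 4: The upper bound.** Under $\pi_w$, admission is allowed only when $X/\ell>\varphi(Y/\ell)$. A relayed packet is sent only when $X=0$. A slot is unused only when $X=Y=0$. Hence $\Xi=0$ by (V2)–(V4).

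It remains to bound $\tau$. Put $r'=f_{sd}/\mu_p<r$, and define

$$X'=Q_s+r'Q_p,\qquad Z=\big(X'-\ell\varphi(Y/\ell)\big)^+ .$$

Since $\varphi$ increases, $r\tau\le(x-\varphi(y))^+$. Therefore

$$r\ell\tau\le Z+Q_p .\tag{19}$$

In every slot, $Z^{t+1}\le(Z^t+\Delta X')^+$. If $Y$ does not decrease, this holds because the threshold does not decrease. If $Y$ decreases, it holds because $X'=0$ at the start of the slot.

When $Z>0$, either the PU transmits or the SU serves $Q_s$. In that case,

$$\mathbf E_t\Delta X'=-\eta-\gamma+r'h\,\mathbf 1[Q_p>0\text{ and admission is refused}].$$

If admission is refused, then $Z\le r'Q_p$. Using $|\Delta X'|\le2$, we get

$$\mathbf E_t\Delta(Z^2)\le-2\gamma Z+2Q_p+4 .$$

Telescoping and (6) give

$$\frac1T\sum_{t<T}\mathbf EZ^t\le\frac{2+N_0}\gamma\qquad\text{for every }T.\tag{20}$$

Now sum the expectation of (16) over $t<T$. We have $F\ge-Q_p/8$, and $F=0$ initially. By (6), (19) and (20), the terms involving $\tau$ and $e$ have bounded time averages. Hence so does $X+wY$, and $\pi_w$ is stable.

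The empty state is reachable from every state under $\pi_w$, so $\bar{\mathbf E}Q_k=N_k$. Averaging (16) and using (17), (19) and (20) gives

$$\bar{\mathbf E}[X+wY]\le g\ell+C_1+N_0+\frac{2+N_0}\gamma .$$

By (18), this proves (9). ∎

Because $C$ is uniform in $w$, the theorem determines the whole tradeoff. For a PU delay budget $d$, let $D_s^*(d)$ be the infimum of $D_s$ over stable policies with $D_p\le d$. By Theorem 2, the budget is feasible exactly when $d\ge N_0/\lambda_p$. Define

$$\Phi(y)=\sup_{0<w\le r}\,[\,g(w)-wy\,],\qquad y\ge0 .$$

This curve depends only on $r$.

**Theorem 5.** *Let $f_{sd}<f_{pd}$ and $\eta>0$. For every $d\ge N_0/\lambda_p$,*

$$\big|\lambda_sD_s^*(d)-\ell\,\Phi(\lambda_pd/\ell)\big|\le C .$$

*The upper bound still holds if the infimum is restricted to random initial choices among the policies $\pi_w$ and the non-cooperative policy.*

*Proof.* The lower bound follows from (8) and, for $w=r$, from (3).

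For the upper bound, put $B=\lambda_pd$. Let $J(B)$ be the infimum of $N_s$ over the stated mixtures, subject to $N_p+N_{sp}\le B$. The function $J$ is finite, convex and nonincreasing on $[N_0,\infty)$. The non-cooperative policy gives $J(N_0)\le\ell-rN_0\le\ell\Phi(N_0/\ell)$.

For $B>N_0$, let $-w\le0$ be a subgradient of $J$ at $B$. Every policy in the class then satisfies

$$J(B)\le N_s+w(N_p+N_{sp})-wB .$$

There are three cases.

- If $0<w<r$, use $\pi_w$ and (9).
- If $w\ge r$, the non-cooperative policy gives $J(B)\le\ell+(w-r)N_0-wB\le\ell-rB$.
- If $w=0$, use $\pi_{w'}$ to get $J(B)\le g(w')\ell+C\le\ell\Phi(B/\ell)+w'B+C$, and let $w'\downarrow0$.

In each case, $J(B)\le\ell\Phi(B/\ell)+C$. ∎

We next find the floor of the curve. Let $-a_1\approx-2.338$ be the largest zero of the Airy function $\mathrm{Ai}$, and put

$$\psi(r)=1+\frac{r\ln r}{1-r}\in(0,\,1-r).$$

**Proposition 6.** *For fixed $r\in(0,1)$, as $w\downarrow0$,*

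$$g(w)=\psi(r)+\big(a_1+o(1)\big)\Big(\frac{2(1-r)}r\Big)^{1/3}w^{2/3}.\tag{21}$$

*Consequently, the infimum of $N_s$ over all stable policies is within $C$ of $\psi(r)\ell$. Moreover,*

$$\Phi(y)-\psi(r)\sim\frac{8a_1^3}{27}\,\frac{1-r}{r}\,\frac1{y^2}\qquad(y\to\infty).\tag{22}$$

*Proof.* Rewrite (7) as

$$\nu'=\frac{r-w}{(1-r)z}\Big[z-r+\frac{r(1-z)w}{\nu}\Big].\tag{23}$$

For $z<r$, the right side is negative whenever $\nu>rw(1-z)/(r-z)$. This barrier increases in $z$ from the value $w$. Hence

$$\nu(z)\le\frac{rw(1-z)}{r-z}\qquad(z<r).\tag{24}$$

Put $\varepsilon=w^{1/3}$ and $u_\varepsilon(\xi)=\nu(r+\varepsilon\xi)/\varepsilon^2$. On bounded intervals, the coefficients of the equation for $u_\varepsilon$ converge uniformly to those of

$$u'=2b\xi+\frac ru,\qquad b=\frac1{2(1-r)} .\tag{25}$$

We exhibit a solution of (25). Put $c=(b/r^2)^{1/3}$, and for $\theta<a_1/c$ set

$$\xi=\frac{rc}b\,\frac{\mathrm{Ai}'(-c\theta)}{\mathrm{Ai}(-c\theta)},\qquad u=\theta+b\xi^2 .$$

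The equation $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$ gives $r\,d\xi/d\theta=u$. With $x=-c\theta$, it also gives

$$u=\frac{\int_x^\infty \mathrm{Ai}(t)^2\,dt}{c\,\mathrm{Ai}(x)^2}>0 .$$

We use the standard expansion $\mathrm{Ai}'(x)/\mathrm{Ai}(x)=-\sqrt x+O(1/x)$ as $x\to\infty$ [17]. It shows that $\xi\to-\infty$ and $u\to0$ as $\theta\to-\infty$. Also, $\xi\to+\infty$ as $\theta\uparrow a_1/c$. Thus $u$ is a positive function of $\xi\in\mathbb R$ that solves (25), with

$$u(-\infty)=0,\qquad u(\xi)-b\xi^2\to a_1/c\quad(\xi\to\infty).$$

Fix $M,M'>0$. The right side of the equation for $u_\varepsilon$ decreases in the unknown. When evaluated at $u$, it converges to $u'$ uniformly on $[-M',M]$. So $|u_\varepsilon-u|$ increases by at most $o(1)$ across this interval. By (24),

$$\limsup_{\varepsilon\to0}|u_\varepsilon(M)-u(M)|\le r/M'+u(-M').$$

Letting $M'\to\infty$ shows that $u_\varepsilon(M)\to u(M)$.

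It remains to continue the solution to $z=1$. Define

$$\Psi(z)=\int_r^z\frac{t-r}{(1-r)t}\,dt,\qquad R(z)=\nu(z)-(r-w)\Psi(z).$$

Then $\Psi(1)=\psi(r)$, and $\Psi(z)\ge b(z-r)^2$ on $[r,1]$. By (23), $R$ is increasing. At $z_M=r+\varepsilon M$, we have $R(z_M)/\varepsilon^2\to u(M)-bM^2$, which is positive for large $M$.

For such $M$ and small $\varepsilon$, it follows that $\nu(z)\ge(r-w)b(z-r)^2$ on $[z_M,1]$. Then (23) gives

$$0\le R(1)-R(z_M)\le\int_{z_M}^1\frac{w\,dz}{b(z-r)^2}\le\frac{\varepsilon^2}{bM}.$$

Let $\varepsilon\to0$ and then $M\to\infty$. We obtain $R(1)/\varepsilon^2\to a_1/c$. Since $g(w)=(1-w/r)\psi(r)+R(1)/r$, this proves (21).

The claim about $N_s$ follows by letting $w\downarrow0$ in (8) and (9). Since $g\le1$, only weights $w\le1/y$ matter in $\Phi(y)$. Then (22) follows from (21) and the identity $\max_{w>0}(\kappa w^{2/3}-wy)=4\kappa^3/(27y^2)$ for $\kappa>0$. ∎

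We finish with the corresponding limits for the earlier policy classes.

**Proposition 7.** *Fix $\lambda_p$ and the link probabilities, with $f_{sd}<f_{pd}$, and let $\eta\downarrow0$. Consider stable policies that admit with a fixed probability $p_a$, independently of the past. The probability may be tuned to the load.*

*(a) For any scheduling rule, $N_s\ge(1-r)\ell-O(1)$.*

*(b) Suppose also that each PU-idle slot is assigned independently to $Q_s$ with a fixed probability $p_q$, and to $Q_{sp}$ otherwise, as in [4]–[6]. Then $N_s\ge\ell-O(1)$, however $p_q$ is tuned.*

*The implied constants depend only on $\lambda_p$ and the link probabilities.*

*Proof.* Put $\mu=f_{pd}+p_ah$. The independence of the coin tosses from the state passes to the law of Proposition 1. By (2), the PU is active with probability $\lambda_p/\mu$, so $\bar\alpha=p_ah\lambda_p/\mu$. Hence

$$f_{sd}(1-\lambda_p/\mu)-\lambda_s=\eta+r\bar\alpha\le\frac\eta{1-r},\tag{26}$$

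where the inequality follows from (4). In particular, $p_a=O(\eta)$.

Let $\sigma=f_{sd}$ in case (a) and $\sigma=p_qf_{sd}$ in case (b). Put

$$c=\sigma/\mu,\qquad W=Q_s+cQ_p,\qquad \hat\eta=\sigma(1-\lambda_p/\mu)-\lambda_s .$$

Given the state, the mean of $\Delta W$ is at least $-\hat\eta$. So (5) gives $\hat\eta\,\bar{\mathbf E}W\ge v(c)>0$. Therefore $\hat\eta>0$ and

$$N_s\ge v(c)/\hat\eta-N_0 .$$

In case (a), $\hat\eta\le\eta/(1-r)$ by (26), and $c=r+O(\eta)$. This proves the claim.

In case (b), $\bar\alpha=\bar\beta\le(1-p_q)f_{sd}(1-\lambda_p/\mu)$. So (26) gives $\hat\eta\le\eta+r\bar\alpha-\bar\alpha\le\eta$. Also, $\hat\eta>0$ and (26) force $1-p_q=O(\eta)$. Again $c=r+O(\eta)$, and the claim follows. ∎

The policy of [4] has $p_a=1$. It is therefore unstable once $\eta$ is small enough.

## V. Numerical Results

Without cooperation, Theorem 2 gives $N_s=\ell-rN_0$. Table I lists the SU's delay relative to this baseline, in the limit $\eta\downarrow0$ with $\lambda_p$ fixed and no budget on the PU's delay. The entries are evaluations of Propositions 6 and 7, not simulations.

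**Table I.** Limiting ratio of the SU's delay to its non-cooperative delay.

| $r$ | Policies of [5], [6] | State-independent admission, any scheduler | Infimum over all policies |
|---|---|---|---|
| 0.2 | $\ge1$ | $\ge0.800$ | 0.598 |
| 0.375 | $\ge1$ | $\ge0.625$ | 0.412 |
| 0.5 | $\ge1$ | $\ge0.500$ | 0.307 |
| 0.8 | $\ge1$ | $\ge0.200$ | 0.107 |
| 0.9 | $\ge1$ | $\ge0.100$ | 0.052 |

The row $r=0.375$ corresponds to exchanging the values of $f_{pd}$ and $f_{sd}$ used in [4]. As $r\uparrow1$, we have $\psi(r)\sim(1-r)/2$. The advantage over the policies of [5], [6] is therefore unbounded. The floor also tends to half of the lower bound for state-independent admission.

The gain is paid for by the PU. By (22), on the limiting curve, coming within $\delta\ell$ of the SU's floor requires a PU backlog of

$$\big(1+o(1)\big)\,\ell\,\sqrt{\frac{8a_1^3(1-r)}{27\,r\,\delta}}\qquad(\delta\downarrow0),$$

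where $8a_1^3/27\approx3.787$. By (4), only a fraction $O(\eta)$ of the PU's packets is relayed, so the added delay falls on few packets.

## VI. Conclusion

For a relay link weaker than the direct link, we have determined how far PU delay can be exchanged for SU delay, up to an additive constant in the SU's backlog. The tradeoff is one curve $\Phi$, obtained from a scalar differential equation and scaled by $\ell$. Threshold admission and its mixtures attain this curve within the constant. Near the stability boundary, randomized admission and service leave the entire first-order gain unused.

We have not optimized $C$. It can exceed the backlog at light or moderate load, where the exact inequalities of Theorem 2 are more informative. The case $f_{sd}\ge f_{pd}$, in which admission does not add work, is not treated here.

## References

[1] O. Simeone, Y. Bar-Ness, and U. Spagnolini, "Stable throughput of cognitive radios with and without relaying capability," *IEEE Trans. Commun.*, vol. 55, no. 12, 2007.

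[2] A. K. Sadek, K. J. R. Liu, and A. Ephremides, "Cognitive multiple access via cooperation: Protocol design and performance analysis," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[3] B. Rong and A. Ephremides, "Cooperative access in wireless networks: Stable throughput and delay," *IEEE Trans. Inf. Theory*, vol. 58, no. 9, 2012.

[4] M. Ashour, A. A. El-Sherif, T. ElBatt, and A. Mohamed, "Cooperative access in cognitive radio networks: Stable throughput and delay tradeoffs," *Proc. WiOpt*, 2014. arXiv:1309.1200.

[5] M. Ashour, A. A. El-Sherif, T. ElBatt, and A. Mohamed, "Cognitive radio networks with probabilistic relaying: Stable throughput and delay tradeoffs," *IEEE Trans. Commun.*, vol. 63, no. 11, 2015. arXiv:1404.6112.

[6] A. M. Elmahdy, A. El-Keyi, T. ElBatt, and K. G. Seddik, "On optimizing cooperative cognitive user performance under primary QoS constraints," *Proc. IEEE WCNC*, 2016. arXiv:1603.09530.

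[7] F. Foukalas and T. Khattab, "To relay or not to relay in cognitive radio sensor networks," arXiv:1211.5157, 2012.

[8] A. M. Elmahdy, A. El-Keyi, T. ElBatt, and K. G. Seddik, "On the stable throughput of cooperative cognitive radio networks with finite relaying buffer," *Proc. IEEE PIMRC*, 2014.

[9] V. E. Beneš, L. A. Shepp, and H. S. Witsenhausen, "Some solvable stochastic control problems," *Stochastics*, vol. 4, 1980.

[10] J. M. Harrison and M. I. Taksar, "Instantaneous control of Brownian motion," *Math. Oper. Res.*, vol. 8, no. 3, 1983.

[11] L. F. Martins, S. E. Shreve, and H. M. Soner, "Heavy traffic convergence of a controlled, multiclass queueing system," *SIAM J. Control Optim.*, vol. 34, 1996.

[12] A. Budhiraja, X. Liu, and S. Saha, "Construction of asymptotically optimal control for crisscross network from a free boundary problem," *Stochastic Systems*, vol. 6, no. 2, 2016.

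[13] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, vol. 72, 2012.

[14] J. Huang and I. Gurvich, "Beyond heavy-traffic regimes: Universal bounds and controls for the single-server queue," *Oper. Res.*, vol. 66, no. 4, 2018.

[15] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[16] M. Krupa and P. Szmolyan, "Extending geometric singular perturbation theory to nonhyperbolic points—fold and canard points in two dimensions," *SIAM J. Math. Anal.*, vol. 33, no. 2, 2001.

[17] F. W. J. Olver et al., Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010, ch. 9.
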